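\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asmp}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jopt}{\mathcal{J}_{\rm opt}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Optimal Trade-off Between Rate and Robustness\\
for Smooth Strongly Convex Functions with a Given Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how robust to white gradient noise a first-order method can be at a prescribed linear rate. The objective is smooth, need not be quadratic, and has curvature bounded below by an unknown matrix with given eigenvalues. For every spectrum, and every rate up to the accelerated order, we characterize the best robustness that any algorithm can achieve in high dimension. The characterization is an explicit minimization over scalar sequences and is tight up to a factor $\log^2\kappa$, where $\kappa$ is the condition number. It shows that at the accelerated rate no algorithm can benefit from a favorable spectrum beyond this factor. At slower rates, a nested accelerated method improves on the known bounds by powers of $\kappa$, and these powers are optimal. We also show that Gaussian noise escapes this trade-off by a further power of $\kappa$. Hence, beyond quadratics, optimal robustness is not determined by the covariance of the noise.
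\end{abstract}

\section{Introduction}
A first-order method with noisy gradients is judged by how fast it forgets its initial error and by how much error the noise leaves behind. Aybat, Fallah, G\"urb\"uzbalaban and Ozdaglar \cite{afgo} formalized the conflict between the two. They consider white noise with covariance $\sigma^2I$, and call the residual suboptimality per unit $\sigma^2$ the \emph{robustness} of a method. For a quadratic with Hessian eigenvalues $\mu=\lambda_1\le\dots\le\lambda_d$, they express the robustness of gradient descent (GD) and of the accelerated gradient (AG) method as sums over the spectrum. They also show that GD with rate $\rho$ has robustness at least $(1-\rho^2)\sum_i1/(8\lambda_i)$ \cite[Prop.~3.5]{afgo}. For general $L$-smooth strongly convex functions the spectrum disappears, and their guarantee for AG is of order $(1-\rho)d/\mu$ \cite[Cor.~4.9]{afgo}.

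These two expressions can differ by a factor of order $\kappa=L/\mu$. The first has the form of the statistical limit. The second charges every direction as though it were the flattest one. It is natural to ask what the true trade-off is when the objective is not quadratic and the algorithm is arbitrary.

In this paper, we answer this question for every spectrum (Theorem~\ref{thm:main}). In general the answer is neither of the two expressions, and it depends nonlinearly on $1-\rho$. At the accelerated rate, the bound for AG is optimal for every spectrum, up to logarithms. Once the rate is relaxed, it can be improved polynomially. For example, take the spectrum of the regularized cycle Laplacian, which is used in the experiments of \cite{afgo}. The optimal robustness first decreases like $(1-\rho)^2$ and eventually settles at $\kappa^{-(5-\sqrt{17})/4}(1-\rho)d/\mu$. The statistical limit has the exponent $-1/2$ instead.

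The upper bound is attained by a linear method that nests accelerated loops. Each loop uses a scaled copy of the objective as its regularizer, so that the objective itself damps the noise in its directions of high curvature. The lower bound uses a convex function built on a tree, with one level for each loop.

Our second result concerns Gaussian noise (Theorem~\ref{thm:gauss}). In this case noisy GD is a Langevin sampler, and the mean of its target distribution is the gradient of a fixed convex function. Using that function as a mirror map, we obtain a method that beats the lower bound for white noise by a power of $\kappa$. This has no analogue for linear methods on quadratics, where robustness is a squared $H_2$ norm and depends only on second moments.

Several other works are closely related. Mohammadi, Razaviyayn and Jovanovi\'c \cite{mrj1,mrj2} prove trade-offs for two-step momentum methods. Van Scoy and Lessard \cite{vsl} design three-parameter methods whose near-optimality is supported numerically. The noise term $\sigma^2d/(\mu N)$ after $N$ queries is optimal for the worst spectrum, and is attained with acceleration in \cite{gl,masg}. Noise terms that involve the inverse Hessian go back to Polyak and Juditsky \cite{pj}, and on quadratics they are compatible with acceleration \cite{dfb,pan}. Their finite-time versions for other functions assume a regular Hessian \cite{bm}. The recent instance-optimal bounds of Jiang and Pananjady \cite{jp} also evaluate one sample at several points. We use neither assumption.

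Our nested method builds on the gradient sliding of Lan \cite{lan} and of Lan and Ouyang \cite{lo}, which was designed for sums of two different functions. Our lower bound uses chains of hidden directions \cite{ny}, smoothing by infimal convolution \cite{gn} and random rotations \cite{ws}. The Gaussian method borrows the inner Langevin loop of \cite{entropy} and the use of log-Laplace transforms as regularizers \cite{be}.

\subsection{Preliminaries and Notation}
We write $\|x\|_M^2=x^\top Mx$ and $a_+=\max\{a,0\}$. Unless they are defined otherwise, $c$ and $C$ denote positive absolute constants. For a closed convex $\phi$, let $\prox_\phi(x)=\argmin_z\{\phi(z)+\frac12\|x-z\|^2\}$.

A \emph{spectrum} is a list $\Lambda=(\lambda_1,\dots,\lambda_d)$ with $0<\mu=\lambda_1\le\dots\le\lambda_d\le L/4$. The class $S_{\Lambda,L}$ consists of the differentiable $f:\R^d\to\R$ such that, for some symmetric $M$ with eigenvalues $\Lambda$,
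\begin{equation}\label{class}
\tfrac12\|x-y\|_M^2\le f(x)-f(y)-\nabla f(y)^\top(x-y)\le\tfrac L2\|x-y\|^2\qquad\forall\,x,y.
\end{equation}
The condition $\lambda_d\le L/4$ leaves room between the two sides of \eqref{class}, and only the lower bound uses it. We denote the minimizer by $x^*$ and the minimum by $f^*$. We assume that $\kappa=L/\mu$ exceeds a sufficiently large absolute constant. The spectrum enters our results through the decreasing function
\begin{equation}\label{psi}
\psi(\tau)\triangleq\sum_{i=1}^d\frac1{\tau^2\lambda_i+L},\qquad\text{which satisfies}\quad\psi(\tau/K)\le K^2\psi(\tau)\quad\text{for }K\ge1.
\end{equation}

\section{Rate and Robustness of First-Order Algorithms}
An \emph{algorithm} starts from $x_0$, queries points $y_1,y_2,\dots$ and receives the answers $\nabla f(y_k)+w_k$. After $k$ answers it reports a point $x_k$. Queries and reports are arbitrary measurable functions of the earlier answers and a random seed. The algorithm may know $\Lambda$, $L$ and $\sigma$, but it is not given $M$. The noise follows the model of \cite[Assumption~2.1]{afgo}.

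\begin{asmp}\label{noise}
The vectors $w_k$ are independent of each other and of the seed, with $\E w_k=0$ and $\E w_kw_k^\top=\sigma^2I$.
\end{asmp}

\subsection{Performance metrics}
Decreasing stepsizes can drive the limiting error to zero, so the limit alone says little about general algorithms. We therefore use a bound that holds at all times, as in \cite[Section~4.1]{afgo}. An algorithm has \emph{rate $\rho$ and robustness $R$} on $S_{\Lambda,L}$ if
\begin{equation}\label{def}
\E[f(x_k)-f^*]\le2\rho^{2k}\,(f(x_0)-f^*)+\sigma^2R\qquad\forall\,k\ge0,
\end{equation}
for all $f\in S_{\Lambda,L}$, all $x_0$, and all noise satisfying Assumption~\ref{noise}. Throughout, $\theta\triangleq1-\rho$.

To describe large problems with a given distribution of eigenvalues, let $\Lambda^m$ be $\Lambda$ with each entry repeated $m$ times. The \emph{optimal robustness} is
\[
\Jopt(\Lambda,\rho)\triangleq\sup_{m\ge1}\frac1m\inf\{R:\ \text{some algorithm has rate $\rho$ and robustness $R$ on }S_{\Lambda^m,L}\}.
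\]

Both of our methods repeat an \emph{epoch} that uses at most $1/(4\theta)$ queries and maps $x$ to a point $x^+$ with
\begin{equation}\label{epoch}
\E[f(x^+)-f^*]\le\tfrac12(f(x)-f^*)+\tfrac12\sigma^2R .
\end{equation}
Reporting the output of the last completed epoch then gives \eqref{def}, because $(1-\theta)^{1/(2\theta)}\ge1/2$ for $\theta\le1/2$.

\subsection{The trade-off curve}
A \emph{schedule} is a finite sequence of reals $\tau_0,\dots,\tau_D\ge1$ with $D\ge1$ and $\tau_D=1$. Put $P_0=1$ and $P_\ell=\tau_0\cdots\tau_{\ell-1}$. The \emph{value} of the schedule is
\[
\max_{0\le\ell<D}\ (P_\ell\tau_\ell^2)^2\,\psi(\tau_{\ell+1}).
\]
For $1\le a\le N$, let $V(a,N)$ be the infimum of the values of the schedules with $\tau_0=a$ and $P_D\le N$. Define
\begin{equation}\label{law}
\cR(\Lambda,\rho)\triangleq\frac{\theta}{\kappa}\,V\big(\sqrt\kappa,\,1/\theta\big).
\end{equation}

\begin{theorem}\label{thm:main}
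For every spectrum $\Lambda$ and every $\rho$ with $0<\theta\le1/(216\sqrt\kappa)$,
\[
\frac{c}{\log^2\kappa}\,\cR(\Lambda,\rho)\le\Jopt(\Lambda,\rho)\le C\,\cR(\Lambda,\rho).
\]
The upper bound is attained for every $m\ge1$ by a linear method whose coefficients depend only on $\Lambda$, $L$ and $\rho$.
\end{theorem}

\begin{theorem}\label{thm:gauss}
Suppose that the noise is Gaussian and $0<\theta\le c\kappa^{-3}$. Then a linear method whose coefficients depend only on $\mu$, $L$ and $\rho$ satisfies \eqref{def} on $S_{\Lambda,L}$ with
\[
R\le C\log^2\kappa\cdot\theta\sqrt\kappa\sum_{i=1}^d\frac1{\lambda_i+\sqrt{\mu L}}=C\log^2\kappa\cdot\theta\kappa\,\psi(\kappa^{1/4}).
\]
\end{theorem}

The sum in Theorem~\ref{thm:gauss} has the order of the exact robustness of standard AG on a quadratic with spectrum $\Lambda$ \cite[Prop.~3.7]{afgo}. We prove Theorem~\ref{thm:main} in Sections~\ref{sec:upper} and~\ref{sec:lower}, and Theorem~\ref{thm:gauss} in Section~\ref{sec:gauss}. We first evaluate \eqref{law} in the main cases of interest.

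\begin{proposition}\label{prop:eval}
\emph{(i)} If $\theta\le\kappa^{-1/2}$ and $\theta=\Theta(\kappa^{-1/2})$, then $\cR=\Theta(d/\sqrt{\mu L})$ for every spectrum.

\emph{(ii)} Let $0<\alpha\le1$, and suppose $\psi(\tau)=\Theta\big(d/(L\tau^{2\alpha})\big)$ for $1\le\tau\le\sqrt\kappa$. Put $\chi(\alpha)=\frac12\big(2+\alpha-\sqrt{4+\alpha^2}\big)$. Then
\[
\cR=\Theta\Big(\frac{\theta d}\mu\Big)\times\begin{cases}(\theta\sqrt\kappa)^{2\alpha},&\kappa^{-1/(4+2\alpha)}\le\theta\sqrt\kappa\le1,\\[2pt] \kappa^{-\chi(\alpha)},&\theta\le1/\kappa.\end{cases}
\]
\end{proposition}
\begin{proof}
Let $\tau=1/(\theta\sqrt\kappa)$. Every admissible schedule has $\tau_1\le\tau$, so $V\ge\kappa^2\psi(\tau)$. The schedule $(\sqrt\kappa,1)$ has value $\kappa^2\psi(1)=\Theta(\kappa^2d/L)$, which proves (i). The schedule $(\sqrt\kappa,\tau,1)$ has value $\max\{\kappa^2\psi(\tau),\kappa\tau^4\psi(1)\}$, which proves the first case of (ii).

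For the second case, $q=\chi(\alpha)/\alpha$ is the root of $\alpha q^2-(2+\alpha)q+1$ in $(0,\frac12)$. Let $\bar\tau_\ell=\kappa^{q^\ell/2}$, with partial products $\bar P_\ell\le\kappa$. By the equation for $q$, the quantity $(\bar P_\ell\bar\tau_\ell^2)^2\bar\tau_{\ell+1}^{-2\alpha}$ does not depend on $\ell$, so it equals $\kappa^{2-\chi}$. Replacing the first $\bar\tau_\ell\le2$ by $1$ gives a schedule of value $O(\kappa^{2-\chi}d/L)$. Conversely, every schedule ends in $1$, so it has a first index with $\tau_{\ell+1}<\bar\tau_{\ell+1}$. Its $\ell$-th term is at least $(\bar P_\ell\bar\tau_\ell^2)^2\psi(\bar\tau_{\ell+1})=\Theta(\kappa^{2-\chi}d/L)$.
\end{proof}

The regularized cycle Laplacian, with $d\ge\sqrt\kappa$ and $L=\Theta(1)$, has $\alpha=1/2$. A spectrum in which all but $d/\kappa$ eigenvalues are of order $L$ has $\alpha=1$. Since $\sum_i1/\lambda_i=\Theta(\kappa\psi(\sqrt\kappa))$ and $0<\chi(\alpha)<\alpha/2$, we obtain the following comparison.

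\begin{corollary}\label{cor}
Assume the hypothesis of Proposition~\ref{prop:eval}(ii) and $\theta\le c\kappa^{-3}$. In units of $\theta d/\mu$, and up to factors $\log^2\kappa$, the robustness levels are:
\begin{center}
\begin{tabular}{cccc}
bound for AG \cite{afgo} & optimum, white noise & attainable, Gaussian noise & $\theta\sum_i1/\lambda_i$\\ \hline
$1$ & $\kappa^{-\chi(\alpha)}$ & $\kappa^{-\alpha/2}$ & $\kappa^{-\alpha}$\rule{0pt}{12pt}
\end{tabular}
\end{center}
Each entry is smaller than the preceding one by a positive power of $\kappa$.
\end{corollary}

Both halves of the proof of Theorem~\ref{thm:main} use the fact that $V$ is insensitive to moderate changes in its arguments.

\begin{lemma}\label{lem:stable}
Let $K\ge1$, $1\le a\le N$ and $1\le a'\le N'$. If $a'\le Ka$ and $N/a\le KN'/a'$, then $V(a',N')\le K^6V(a,N)$.
\end{lemma}
\begin{proof}
In a schedule for $(a,N)$, replace $\tau_0$ by $a'$. Then lower the other entries, by a total factor of at most $K$ and keeping them at least $1$, until $P_D\le N'$. Each $P_\ell\tau_\ell^2$ grows by a factor of at most $K^2$. By \eqref{psi}, so does each $\psi(\tau_{\ell+1})$.
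\end{proof}

\section{A Nested Accelerated Gradient Method}\label{sec:upper}
Fix an integer schedule with $T_0=\lceil8\sqrt\kappa\rceil$, $T_1,\dots,T_{D-1}\ge2$ and $T_D=1$, and fix a number $n\ge P_D$. Define
\[
\eta_\ell=\frac{\mu P_\ell}{2^{\ell+2}}\quad(\ell\le D),\qquad
\gamma_\ell=\frac{\eta_\ell T_\ell^2}{16L},\quad b_\ell=\Big\lceil\frac{2^{-\ell/2}n}{P_{\ell+1}}\Big\rceil\quad(\ell<D),\qquad\gamma_D=0 .
\]
The routine $\mathsf{N}_\ell(h,z)$ takes a point $z$ and a quadratic $h$ with Hessian $\eta I$, where $\eta\ge\eta_\ell$. It approximately minimizes $h+\gamma_\ell f$ and returns a pair $(x,z^+)$.

The routine $\mathsf N_D$ returns $x=z^+=\argmin\{h+\frac\eta2\|\cdot-z\|^2\}$. For $\ell<D$, put $T=T_\ell$, $A_k=k(k+1)/2$ and $\delta_k=\eta(A_T+A_{k-1}-k)/(2k)$. Start from $x_0=z_0=z$, and for $k=1,\dots,T$ compute
\begin{align*}
y_k&=(A_{k-1}x_{k-1}+kz_{k-1})/A_k,\\
\hat g_k&=\text{the average of $b_\ell$ answers at }y_k,\\
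(v_k,z_k)&=\mathsf N_{\ell+1}\Big(h+\gamma_\ell\,\hat g_k^\top(\cdot)+\tfrac{\delta_k}2\|\cdot-z_{k-1}\|^2,\ z_{k-1}\Big),\\
x_k&=(A_{k-1}x_{k-1}+kv_k)/A_k .
\end{align*}
The output is $(x_T,z_T)$. Since $A_{k-1}-k\ge-1$ and $T\ge2$, we have
\begin{equation}\label{delta}
\delta_k\ge\frac{\eta T^2}{4k},\qquad\eta+\delta_k=\frac{\eta(A_T+A_k)}{2k}\ge\frac{\eta T}2\ge\eta_{\ell+1},
\end{equation}
so the inner call is legitimate. The routine never uses $M$.

\begin{proposition}\label{prop:nested}
Let $f\in S_{\Lambda,L}$ and $F=h+\gamma_\ell f$. The output of $\mathsf N_\ell(h,z)$ satisfies
\begin{equation}\label{rec}
\E\big[F(x)-F(x^*)+\eta\|z^+-x^*\|^2\big]\le\frac\eta2\|z-x^*\|^2+\mathcal E_\ell,
\end{equation}
where
\[
\mathcal E_\ell=\frac{\sigma^2}{64\kappa n}\sum_{j=\ell}^{D-1}2^{-j/2}(P_jT_j^2)^2\psi(T_{j+1}).
\]
\end{proposition}
\begin{proof}
For $\ell=D$, \eqref{rec} follows from the $2\eta$-strong convexity of the function that is minimized. Let $\ell<D$ and assume the claim for $\ell+1$. Write $\gamma=\gamma_\ell$, $\gamma'=\gamma_{\ell+1}$ and $d_k=\E\|z_k-x^*\|^2$.

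We have $x_k-y_k=(k/A_k)(v_k-z_{k-1})$. The smoothness of $f$ and the convexity of $f$ and $h$ therefore give
\begin{equation}\label{ag}
A_k(F(x_k)-F(x^*))\le A_{k-1}(F(x_{k-1})-F(x^*))+kX_k,
\end{equation}
where
\[
X_k=h(v_k)-h(x^*)+\gamma\nabla f(y_k)^\top(v_k-x^*)+\tfrac{\delta_k}4\|v_k-z_{k-1}\|^2 .
\]
Here we used $\gamma Lk/A_k\le\delta_k/2$, which follows from \eqref{delta}. Let $\epsilon_k=\hat g_k-\nabla f(y_k)$. Applying \eqref{rec} to the inner call, conditionally on its input, yields
\begin{equation}\label{inner}
\E X_k\le\frac{\eta+2\delta_k}2d_{k-1}-(\eta+\delta_k)d_k+\mathcal E_{\ell+1}+\E Y_k,
\end{equation}
where
\[
Y_k=-\gamma\epsilon_k^\top(v_k-x^*)-\gamma'(f(v_k)-f^*)-\tfrac{\delta_k}4\|v_k-z_{k-1}\|^2 .
\]

The inner copy of $f$ now absorbs the noise. Let $\beta=\eta_{\ell+1}/4\le\delta_k/2$, $K=\gamma'M+\beta I$ and $p=\gamma K^{-1}\epsilon_k$. Then
\[
\gamma\epsilon_k^\top(v_k-x^*)=\gamma'p^\top M(v_k-x^*)+\beta p^\top(v_k-z_{k-1})+\beta p^\top(z_{k-1}-x^*),
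\]
and the last term has mean zero. Since $f(v_k)-f^*\ge\frac12\|v_k-x^*\|_M^2$, Young's inequality gives
\[
\E Y_k\le\tfrac12\E\|p\|_K^2=\frac{\gamma^2\sigma^2\Tr K^{-1}}{2b_\ell}.
\]
Moreover $K\succeq\frac{\eta_{\ell+1}}{16L}(T_{\ell+1}^2M+LI)$. This also holds for $\ell+1=D$, because $M\preceq LI$. Hence
\[
\E Y_k\le\frac{\eta_\ell T^3\sigma^2\psi(T_{\ell+1})}{16Lb_\ell}\le\mathcal E_\ell-\mathcal E_{\ell+1}.
\]
Thus \eqref{inner} becomes $k\,\E X_k\le\frac\eta2(A_T+A_{k-1})d_{k-1}-\frac\eta2(A_T+A_k)d_k+k\mathcal E_\ell$. Summing \eqref{ag} over $k$ and dividing by $A_T$ proves \eqref{rec}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $n=1/(24\theta)\ge T_0$, and take a schedule for $(T_0,n)$ of value at most $2V(T_0,n)$. Round its entries down and stop at the first entry equal to $1$. By \eqref{psi}, the value grows by a factor of at most $4$.

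An epoch maps $x$ to the first output $x^+$ of $\mathsf N_0(\frac{\eta_0}2\|\cdot-x\|^2,x)$. It uses $\sum_\ell P_{\ell+1}b_\ell\le4n+2P_D\le1/(4\theta)$ queries. Since $\gamma_0\ge1$, \eqref{rec} gives
\[
\E[f(x^+)-f^*]\le\tfrac\mu4\|x-x^*\|^2+\mathcal E_0\le\tfrac12(f(x)-f^*)+C\sigma^2\frac{\theta}{\kappa}V(T_0,n).
\]
By Lemma~\ref{lem:stable}, this is \eqref{epoch} with $R\le C\cR$. Replacing $\Lambda$ by $\Lambda^m$ multiplies $\psi$ by $m$ and changes nothing else.
\end{proof}

\section{A Lower Bound for All Algorithms}\label{sec:lower}
The hard function hides a chain of flat directions, each of which is observed only in a mixture with noise. An algorithm could try to separate the two, since the noise has the higher curvature. To prevent this, the function responds to a flat direction exactly as it responds to the noise around it. Convexity permits this only if the function also slopes toward its minimizer along further hidden directions. These form chains of their own and need the same protection, which leads to a tree.

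By scaling we may assume $L=1+\mu$. Then $\mu=1/(\kappa-1)$ and $\lambda_d\le1/2$.

\subsection{Choice of the parameters}
Let $N=\lceil2/\theta\rceil$ and $D_0=1+\log_2\log_2\kappa$. Put $T_0=\lfloor(256\mu D_0)^{-1/2}\rfloor\ge2$ and $B=V(T_0,N)/2$. Recursively, let $T_{\ell+1}$ be the least positive integer with $(P_\ell T_\ell^2)^2\psi(T_{\ell+1})\le B$. If $T_{\ell+1}\ge2$, then the left side is at least $B/4$, by \eqref{psi}. Stop at the first $D\ge1$ with $T_D=1$ or $T_D^2\ge T_{D-1}$. Before that point $2\le T_\ell<\sqrt{T_{\ell-1}}$, so $D\le D_0$.

Put $\hat T_\ell=T_{\ell+1}$ for $\ell<D-1$, and $\hat T_{D-1}=\sqrt{T_{D-1}}$. If $T_D=1$, we have built a schedule of value less than $V(T_0,N)$, so $P_D>N$. Otherwise $\hat T_{D-1}\le T_D$. In both cases, for every $\ell<D$,
\begin{equation}\label{alt}
P_{\ell+1}>N\qquad\text{or}\qquad(P_\ell T_\ell^2)^2\psi(\hat T_\ell)\ge B/4 .
\end{equation}

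Each level uses its own part of the spectrum. Let $\beta_\ell$ maximize $|\{i:\lambda_i\le\beta/2\}|/\beta$ over $\beta\in[\hat T_\ell^{-2},1]$, and let $d_\ell=|\{i:\lambda_i\le\beta_\ell/2\}|\ge1$. In the sum $\sum_i(\lambda_i+\hat T_\ell^{-2})^{-1}$, the eigenvalues up to $\hat T_\ell^{-2}/2$ contribute at most $d_\ell/\beta_\ell$. Each range $(\beta/4,\beta/2]$ with $\beta=2^{-j}\ge\hat T_\ell^{-2}$ contributes at most $4d_\ell/\beta_\ell$. Hence
\begin{equation}\label{dyadic}
\psi(\hat T_\ell)\le C\log\kappa\cdot\frac{d_\ell}{\beta_\ell\hat T_\ell^2}.
\end{equation}
For $\ell<D$ define
\[
a_\ell=P_{\ell+1}^{-1/2},\quad g_\ell=\frac{a_\ell}{48T_\ell},\quad t_\ell=9T_\ell g_\ell^2,\quad c_\ell=\frac1{16\hat T_\ell\sqrt{\beta_\ell}},\quad R_\ell=c_\ell a_\ell,\quad n_\ell=\Big\lceil\frac{N+1}{P_{\ell+1}}\Big\rceil .
\]
Then $c_\ell\le1/16$, and
\begin{equation}\label{ids}
\tfrac34g_\ell a_\ell=4t_\ell,\qquad t_0=\frac1{256T_0^2}\ge\mu D,\qquad\beta_\ell R_\ell^2=t_{\ell+1}\quad(\ell<D-1).
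\end{equation}
Finally, let $m$ be a multiple of $D+1$, and set
\begin{equation}\label{sigma}
\sigma^2=\frac{C_1DN\log\kappa}{mB},\qquad\sigma_\ell^2=\frac{\sigma^2md_\ell}{D+1}.
\end{equation}
The numbers $\sigma_\ell$ do not depend on $m$. We have $n_\ell-1=\lfloor N/P_{\ell+1}\rfloor$ and $g_\ell^2/P_{\ell+1}=(48P_\ell T_\ell^2)^{-2}$. For a large enough absolute constant $C_1$, \eqref{alt} and \eqref{dyadic} therefore give
\begin{equation}\label{snr}
3g_\ell\sqrt{n_\ell-1}\le c_\ell\sigma_\ell/4\qquad(\ell<D).
\end{equation}

\subsection{A convex function on a tree}
The root of the tree has $T_0$ ordered children, which form level $0$. A node of level $\ell<D-1$ has $T_{\ell+1}$ ordered children. The root does not count as a node. In any formula about a node $\nu$, the letter $\ell$ denotes its level. If $\nu$ is the $j$-th child of its parent, its \emph{offset} is $o_\nu=3-j/T_\ell\in[2,3)$.

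The root receives the time window $\{1,\dots,N+1\}$. Each window is divided among the children, in order, into consecutive windows $I_\nu$ of length $n_\ell$. The last nonempty one may be shorter, and later ones are empty.

At time $i$, the nodes with $i\in I_\nu$ are \emph{current}, and there is exactly one at each level. Their earlier siblings, together with all descendants of these, are \emph{past}. All remaining nodes are \emph{future}. A past node stays past at later times.

Let $E$ be a Euclidean space with one block $z_\nu=(u_\nu,v_\nu)\in\R\times\R^{I_\nu}$ for each node, and with finitely many auxiliary coordinates that are specified in Section~\ref{sec:instance}. On each block define the norm
\[
r_\nu=\max\{q_uu_\nu+q_v^\top v_\nu:\ q_u^2+\|q_v\|^2\le1,\ |q_u|\le c_\ell\}.
\]
It equals $\|z_\nu\|$ in the cone $|u_\nu|\le c_\ell\|z_\nu\|$, and it equals $c_\ell|u_\nu|+(1-c_\ell^2)^{1/2}\|v_\nu\|$ outside that cone. Put
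\[
\varrho_\nu=r_\nu/R_\ell,\qquad\zeta_\nu=g_\ell(c_\ell r_\nu-u_\nu).
\]
For a node that is not a leaf, put
\begin{align*}
S_\nu&=\max_{j\text{ child of }\nu}\{\zeta_j+t_{\ell+1}\varrho_\nu o_j\},\\
H_\nu&=\max\Big\{\beta_\ell\big(pu_\nu-\tfrac{p^2}2\big)+\pi S_\nu-t_{\ell+1}\tfrac{\pi^2}2:\ 0\le\pi\le1,\ |p|\le c_\ell R_\ell\pi\Big\}.
\end{align*}
For a leaf, put $H_\nu=0$ and $p=0$. Define
\[
\phi_0(z)=\Big(\max_{j\text{ of level }0}\{\zeta_j+t_0o_j\}\Big)_++\sum_\nu\Big(H_\nu+\frac D{g_\ell}(r_\nu-R_\ell)_+\Big).
\]
Every term is finite, convex and nonnegative. Every term depends on each coordinate $v_{\nu,i}$ only through $|v_{\nu,i}|$, and is nondecreasing in it.

Let $Q_E$ be diagonal, with entry $0$ on each $u_\nu$, entry $\beta_\ell$ on $v_\nu$, and entries in $(0,1]$ on the auxiliary coordinates. Set $\phi(z)=\phi_0(z)+\frac12z^\top Q_Ez$ if $\|z\|^2\le D$, and $\phi(z)=\infty$ otherwise.

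The maximizer $(p,\pi)$ in $H_\nu$ is unique, and $p$ is $u_\nu$ clipped to $[-c_\ell R_\ell\pi,c_\ell R_\ell\pi]$. After eliminating $p$, the derivative of the objective in $\pi$ is
\[
\beta_\ell c_\ell R_\ell(|u_\nu|-c_\ell R_\ell\pi)_++S_\nu-t_{\ell+1}\pi .
\]
Since $c_\ell|u_\nu|\le r_\nu$, the first term lies in $[0,t_{\ell+1}\varrho_\nu]$ by \eqref{ids}. Therefore
\begin{equation}\label{pi}
\min\{1,S_\nu/t_{\ell+1}\}\le\pi\le(S_\nu/t_{\ell+1}+\varrho_\nu)_+ .
\end{equation}

Let $z^\circ$ have $u_\nu=a_\ell$ for all $\nu$, and all other coordinates zero. Then $\|z^\circ\|^2=D$. At this point $\varrho_\nu=1$, and $\zeta_\nu\le-4t_\ell$ by \eqref{ids}. So $S_\nu\le-t_{\ell+1}$, and \eqref{pi} gives $\pi=0$. At the origin $S_\nu=\varrho_\nu=0$, so again $\pi=0$. Consequently,
\begin{equation}\label{ends}
\phi(z^\circ)=0,\qquad\phi(0)\le3t_0 .
\end{equation}

The next lemma is the core of the proof. It says that one proximal step reveals nothing about future nodes, and reveals the flat direction of a current node with amplitude at most $3g_\ell$, however large the query is.

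\begin{lemma}\label{lem:tree}
Fix a time. Let $x\in E$ have $x_\nu=0$ at all future nodes, and suppose that each current block $x_\nu=(x_u,x_v)$ satisfies $|x_u|\le\frac{c_\ell}4\|x_v\|$. Then $z=\prox_\phi(x)$ has the following properties:
\begin{itemize}
\item[(a)] $z_\nu=0$ at all future nodes;
\item[(b)] at each current node, $z_\nu=h_\nu x_\nu+(\xi_\nu,0)$ for some scalars $h_\nu,\xi_\nu$ with $|\xi_\nu|\le3g_\ell$;
\item[(c)] $\phi(z)\ge16t_0/9$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $K\ge0$ be the multiplier of the ball constraint, and let $s=1/(1+K)$. Then $sx-z\in s(\partial\phi_0(z)+Q_Ez)$. The hypotheses and the form of (b) are unaffected by scaling $x$, so we rename $sx$ as $x$. We drop the subscripts of the node under consideration and use primes for the next level.

By the chain rule, the optimality condition in a block reads
\begin{equation}\label{kkt}
(x_u+swg,\ x_v)=(u,v)+s\beta(p,v)+sk(q_u,q_v),\qquad(q_u,q_v)\in\partial r .
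\end{equation}
Here $k\ge0$, and $k\ge D/g$ if $r>R$. The number $w\in[0,1]$ is the weight that the parent's term puts on $\zeta$. Among siblings, the weights are supported on those that attain the parent's maximum. They sum to the parent's $\pi$, or to at most $1$ at level $0$. The numbers $p$ and $q_u$ never have the sign opposite to $u$, and $q_v^\top v\ge0$.

\emph{Step 1: future nodes.} Here $x_\nu=0$, so \eqref{kkt} forces $v=0$ and $u\ge0$. Hence $\zeta\le0$. If also $w=0$, then $z_\nu=0$.

\emph{Step 2: current nodes outside the cone.} Suppose $|u|>c\|z_\nu\|$. Then $|q_u|=c$, and \eqref{kkt} gives
\[
|x_u|+wg\ge|u|+skc,\qquad|x_u|\le\tfrac c4(2\|v\|+sk)\le\tfrac12(|u|+skc).
\]
Therefore $|u|\le2wg$ and $|x_u|\le wg$. Moreover $v=hx_v$ for some $h\in[0,1]$, so (b) holds with $\xi=u-hx_u$. Inside the cone we have $\zeta\ge0$. Thus every current node satisfies
\begin{equation}\label{lock}
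\zeta\ge-2wg^2 .
\end{equation}
At level $0$ this gives $\phi(z)\ge2t_0-2g_0^2\ge16t_0/9$, which is (c).

\emph{Step 3: future nodes have weight zero.} At level $0$, the term $t_0o_j$ of the current node exceeds that of any future node by at least $t_0/T_0=9g_0^2$. By Step~1 and \eqref{lock}, no future node attains the maximum.

Next consider a current node with current child $j$. By \eqref{lock},
\begin{equation}\label{Slow}
S\ge t'\varrho\,o_j-2\pi g'^2 .
\end{equation}
Suppose that a future child has positive weight. Then $\pi>0$, and Step~1 gives $S\le t'\varrho(o_j-1/T')\le3t'\varrho$. So $\pi\le4\varrho$ by \eqref{pi}, and in particular $\varrho>0$. Comparing with \eqref{Slow} gives
\[
9g'^2\varrho=t'\varrho/T'\le2\pi g'^2\le8g'^2\varrho,
\]
which is a contradiction.

Finally, a future node of weight zero has $z_\nu=0$, and all its children are future. So $\varrho=0$ and $S\le0$, and \eqref{pi} gives $\pi=0$. Its children thus have weight zero as well. Induction on the level proves (a).

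\emph{Step 4: current nodes inside the cone.} If $z_\nu=0$, then (b) is trivial. Otherwise $(q_u,q_v)=z_\nu/r$, and \eqref{kkt} gives $z_\nu=hx_\nu+(\xi,0)$ with
\[
h=(1+s\beta+sk/r)^{-1},\qquad\xi=hs\big(wg+\beta(u-p)\big).
\]
It suffices to show that $hs\beta|u-p|\le g$. There are three cases.
\begin{itemize}
\item If $r>R$, then $hs\beta|u-p|\le r^2/k\le g$, because $r^2\le D$.
\item If $r\le R$ and the node is a leaf, then $\beta|u|\le\beta c^2a=a/(256T)\le g$.
\item If $r\le R$ and the node is not a leaf, then \eqref{Slow} gives $S/t'\ge2\varrho-\pi$. With \eqref{pi} and $\varrho\le1$, this implies $\pi\ge\varrho$. Hence $|u|\le cr\le cR\pi$, and $p=u$.\qedhere
\end{itemize}
\end{proof}

\subsection{The hard instance}\label{sec:instance}
Let $M$ be diagonal with spectrum $\Lambda^m$, and divide the $m$ copies of $\Lambda$ into $D+1$ equal groups. For $\ell<D$, let $W_\ell$ be the span of the eigenvectors in group $\ell$ with eigenvalue at most $\beta_\ell/2$. Then $\sigma^2\dim W_\ell=\sigma_\ell^2$. For large $m$, the last group contains orthonormal eigenvectors $e_\nu$ with eigenvalue $\mu$, one for each node. Let $W_*$ be the orthogonal complement of all the $W_\ell$ and $e_\nu$. Let $Q$ equal $\beta_\ell I$ on $W_\ell$, $I$ on $W_*$, and $0$ on each $e_\nu$. Then $M\preceq\mu I+Q/2$.

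From now on $m\to\infty$, while $\Lambda$ and $\rho$ stay fixed. For each node $\nu$ and each $i\in I_\nu$, fix an orthonormal basis $\mathcal B_{\nu,i}$ of $W_\ell$. Choose these bases so that all inner products between vectors of different bases are uniformly $o(1)$. Independent random bases have this property with probability tending to one.

\paragraph{The objective.} For $y\in\R^{md}$, let $u_\nu(y)=e_\nu^\top y$ and $v_{\nu,i}(y)=\max_{b\in\mathcal B_{\nu,i}}|b^\top y|$. Set
\[
\Phi(y)=\phi_0(u(y),v(y))+\tfrac12y^\top Qy\quad\text{if }\|y\|^2\le D,\qquad\Phi(y)=\infty\quad\text{otherwise}.
\]
The monotonicity of $\phi_0$ makes $\Phi$ convex. Define
\[
f(x)=\frac\mu2\|x\|^2+\min_y\Big\{\Phi(y)+\frac12\|x-y\|^2\Big\},\qquad\text{so that}\quad\nabla f(x)=Lx-\prox_\Phi(x).
\]
The minimum is a $1$-smooth function of $x$. Completing the square shows that it remains convex after subtracting $\frac12x^\top Q(I+Q)^{-1}x$, and $Q(I+Q)^{-1}\succeq Q/2$. Hence $f\in S_{\Lambda^m,L}$. By \eqref{ids} and \eqref{ends},
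\begin{equation}\label{values}
0\le f^*\le\mu D/2\le t_0/2,\qquad f(0)\le3t_0 .
\end{equation}

\paragraph{The noise.} Let the vectors $b_{\nu,i}$ be independent and uniform on $\pm\mathcal B_{\nu,i}$. Let the vectors $w_i'$ be independent centered Gaussians with covariance $\sigma^2I$ on the orthogonal complement of $\bigoplus_\ell W_\ell$. For $i\le N+1$, put
\[
w_i=w_i'+\sum_{\nu:\,i\in I_\nu}\sigma_\ell\,b_{\nu,i}.
\]
At later times the noise is Gaussian. Assumption~\ref{noise} holds exactly.

\begin{proposition}\label{prop:hard}
For all sufficiently large $m$ the following holds. For every algorithm started at $x_0=0$, there is an orthogonal matrix $U$ such that, on the objective $f(U^\top\cdot)$ with noise $Uw_i$, the expected suboptimality of $x_N$ is at least $t_0$.
\end{proposition}
\begin{proof}
Draw $U$ from the Haar measure and express all vectors in the coordinates of $f$. Denote the queries by $y_1,\dots,y_N$ and the report $x_N$ by $y_{N+1}$. Put $\omega_i=w_i-\prox_\Phi(y_i)$, so that the $i$-th answer is $Ly_i+\omega_i$.

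\emph{Step 1: reduction to a span.} Condition on the noise and the seed, and reveal $U$ only on the span of the queries and answers seen so far. On the orthogonal complement of this span, $U$ is still uniformly distributed. So the component of the next query in that complement has a uniformly distributed direction, which can be generated by projecting a fresh Gaussian vector. Thus there are independent $G_i\sim\mathcal N(0,I/(md))$, independent of the noise, such that
\begin{equation}\label{span}
y_i\in\operatorname{span}\{G_1,\dots,G_i,\omega_1,\dots,\omega_{i-1}\},\qquad i\le N+1 .
\end{equation}

Call \emph{auxiliary vectors} the normalized projections of the $G_i$ onto each $W_\ell$ and onto $W_*$, and of the $w_i'$ onto $W_*$. Their number does not depend on $m$. We give $E$ one auxiliary coordinate for each of them, and take the corresponding eigenvalue of $Q$ as its entry of $Q_E$. By Gaussian concentration, there is an event of probability $1-o(1)$ on which:
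\begin{itemize}
\item the auxiliary vectors have inner products $o(1)$ with one another and with all vectors of all the bases;
\item $\|G_i\|=1+o(1)$ and $\|w_i'\|=O(1)$;
\item $e_\nu^\top G_i=o(1)$ and $e_\nu^\top w_i'=o(1)$.
\end{itemize}
We work on this event. All estimates below are uniform over the event and over the algorithm.

Orthonormalizing within each of the subspaces $W_\ell$ and $W_*$ gives a linear isometry $J:E\to\R^{md}$ with $QJ=JQ_E$. It maps the unit vector of $u_\nu$ to $e_\nu$. It maps the other unit vectors to within $o(1)$ of the corresponding $b_{\nu,i}$ and auxiliary vectors.

\emph{Step 2: two properties of the proximal map.} Since $\phi_0$ is monotone in $|v|$ and locally Lipschitz, on the balls of radius $\sqrt D$ we have
\begin{equation}\label{compare}
\Phi(y)\ge\phi(J^\top y)-o(1),\qquad\Phi(Jz)\le\phi(z)+o(1).
\end{equation}
Also $\|y-Jx\|\ge\|J^\top y-x\|$. So $J\prox_\phi(x)$ minimizes the $1$-strongly convex function $\Phi+\frac12\|\cdot-Jx\|^2$ up to an error $o(1)$. Consequently,
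\begin{equation}\label{prox1}
\prox_\Phi(Jx)=J\prox_\phi(x)+o(1)\qquad\text{uniformly in }x\in E .
\end{equation}

Next let $z=\prox_\Phi(x)$ and $z'=\prox_\Phi(x')$, and let $K$ be the multiplier of the ball constraint at $z$. The finite part of $\Phi$ has subgradients of norm $O(1)$ on the ball, so $\|x\|\le(1+K)\sqrt D+O(1)$. Since $Kz^\top(z-z')\ge\frac K2\|z-z'\|^2$, monotonicity gives $(x-x')^\top(z-z')\ge(1+\frac K2)\|z-z'\|^2$. Hence
\begin{equation}\label{prox2}
\|\prox_\Phi(x)-\prox_\Phi(x')\|\le O(1)\,\frac{\|x-x'\|}{1+\|x\|}.
\end{equation}

\emph{Step 3: induction on time.} We construct numbers $\xi_{\nu,j}$, for $j\in I_\nu$, with $|\xi_{\nu,j}|\le3g_\ell$. Given those with $j<i$, let $E_i\subset E$ be the subspace on which every node that is not past at time $i$ satisfies
\[
v_{\nu,j}=0\quad(j\ge i),\qquad u_\nu=-\frac1{\sigma_\ell}\sum_{j\in I_\nu,\ j<i}\xi_{\nu,j}v_{\nu,j}.
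\]
These subspaces increase with $i$. By the Cauchy--Schwarz inequality and \eqref{snr}, every element of $E_i$ satisfies the hypotheses of Lemma~\ref{lem:tree} at time $i$.

Let $\nu(j)$ be the current leaf at time $j$. We claim that for each $j\le N$,
\[
\omega_j=J\hat\omega_j+o(1),\quad\text{where $\hat\omega_j\in E_{j+1}$ has coordinate }v_{\nu(j),j}=\sigma_{D-1}.
\]
Assume this for all $j<i$. The generators in \eqref{span} are then bounded and lie within $o(1)$ of $JE_i$. They are also uniformly linearly independent, for the following reason. The $G_j$ are nearly orthonormal and nearly orthogonal to all the vectors $b_{\nu(l),l}$. The bounded matrix $(b_{\nu(l),l}^\top\omega_j)_{l,j<i}$ is, up to $o(1)$, triangular with diagonal entries $\sigma_{D-1}$.

Thus the coefficients of $y_i$ in \eqref{span} are $O(\|y_i\|)$, and $\|y_i-Jx\|\le o(1)\|y_i\|$ for some $x\in E_i$. By \eqref{prox1} and \eqref{prox2},
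\begin{equation}\label{step}
\prox_\Phi(y_i)=Jz+o(1),\qquad z=\prox_\phi(x).
\end{equation}
If $i\le N$, let $\xi_{\nu,i}$ be the number $\xi_\nu$ from Lemma~\ref{lem:tree}(b). Then $\omega_i=J\hat\omega_i+o(1)$, where the future blocks of $\hat\omega_i$ vanish and its current blocks are
\[
-h_\nu x_\nu+(-\xi_{\nu,i},\ \sigma_\ell\mathbf 1_i).
\]
Here $\mathbf 1_i$ is the unit vector of time $i$. So $\hat\omega_i\in E_{i+1}$, and the claim follows.

\emph{Step 4: conclusion.} Apply \eqref{step} with $i=N+1$. By \eqref{compare} and Lemma~\ref{lem:tree}(c),
\[
f(y_{N+1})\ge\Phi(\prox_\Phi(y_{N+1}))\ge16t_0/9-o(1).
\]
With \eqref{values}, this gives $\E[f(y_{N+1})-f^*]\ge t_0$ for large $m$. The expectation includes the choice of $U$, so the bound holds for some fixed $U$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Rotations preserve both the class and Assumption~\ref{noise}. Suppose that an algorithm satisfies \eqref{def} on $S_{\Lambda^m,L}$, with $m$ as in Proposition~\ref{prop:hard}. Since $\rho^{2N}\le e^{-4}$, \eqref{values} gives $t_0\le6e^{-4}t_0+\sigma^2R$, and hence $\sigma^2R\ge t_0/2$. By \eqref{ids} and \eqref{sigma},
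\[
\frac Rm\ge\frac{\mu B}{2C_1N\log\kappa}\ge\frac{c\,\theta\,V(T_0,N)}{\kappa\log\kappa}.
\]
Lemma~\ref{lem:stable} with $K=3\sqrt\kappa/T_0$ gives $V(\sqrt\kappa,1/\theta)\le CD_0^3V(T_0,N)$. Since $D_0^3\le C\log\kappa$, the proof is complete.
\end{proof}

\section{Robustness Under Gaussian Noise}\label{sec:gauss}
We now prove Theorem~\ref{thm:gauss}, using two published results. Let $\pi\propto e^{-\mathcal U}$ be a distribution on $\R^d$.
\begin{itemize}
\item If $\mathcal U-\frac12\|\cdot\|_H^2$ is convex for some $H\succ0$, then the covariance of $\pi$ is at most $H^{-1}$ \cite{bl}.
\item Suppose that $\mathcal U$ is $m_1$-strongly convex and $m_2$-smooth, and that $0<h\le2/(m_1+m_2)$. Let $\nu_b$ be the law after $b$ steps of $z\leftarrow z-h\nabla\mathcal U(z)+\mathcal N(0,2hI)$. Then, in the Wasserstein distance \cite[Theorem~1]{dk},
\begin{equation}\label{ula}
W_2(\nu_b,\pi)\le(1-m_1h)^bW_2(\nu_0,\pi)+1.65\,(m_2/m_1)\sqrt{hd}.
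\end{equation}
\end{itemize}

Let $\varepsilon\le1/8$ be a small absolute constant and $C_2$ a large one, chosen in this order. Put
\[
\omega=\sqrt{\mu L},\quad T=\lceil C_2\sqrt\kappa\rceil,\quad b=\Big\lfloor\frac1{4\theta(2T+1)}\Big\rfloor,\quad\eta=\frac{\log(4T/\varepsilon)}{\omega b},\quad a_k=\frac{\varepsilon k}{2L},\quad A_k=\sum_{j=1}^ka_j .
\]
Note that $La_k^2\le\varepsilon A_k$. Let $\mathsf L(y,z)$ be the result of $b$ noisy gradient steps
\[
z\leftarrow z-\eta\big(\nabla f(z)+w+\omega(z-y)\big).
\]
An epoch with input $x_0$ sets $y_0=x_0$ and $z_0=\mathsf L(y_0,x_0)$. For $k=1,\dots,T$ it computes
\begin{align*}
u_k&=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k,& y_k&=y_{k-1}-a_k\hat g_k,\\
z_k&=\mathsf L(y_k,z_{k-1}),& x_k&=(A_{k-1}x_{k-1}+a_kz_k)/A_k,
\end{align*}
where $\hat g_k$ is the average of $b$ answers at $u_k$. It returns $x_T$ and uses $(2T+1)b\le1/(4\theta)$ queries.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
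\emph{Step 1: the mirror map.} Let $\vartheta=\eta\sigma^2/2$. Let $\pi_y$ have density proportional to $\exp(-(f(z)+\frac\omega2\|z-y\|^2)/\vartheta)$, and denote its mean by $\bar z(y)$. Define
\[
\Psi(y)=\frac\vartheta\omega\log\int\exp\Big(\frac{\omega y^\top z-f(z)-\frac\omega2\|z\|^2}\vartheta\Big)dz-y^\top x^* .
\]
Then $\nabla\Psi=\bar z-x^*$ and $\nabla^2\Psi(y)=(\omega/\vartheta)\operatorname{Cov}\pi_y$. By the covariance bound,
\[
0\preceq\nabla^2\Psi\preceq K\triangleq\omega(M+\omega I)^{-1}\preceq I,\qquad\Tr\operatorname{Cov}\pi_y\le\mathcal V\triangleq\vartheta\Tr(M+\omega I)^{-1}.
\]
The integral lies between $(2\pi\vartheta/(L+\omega))^{d/2}$ and $(2\pi\vartheta/\omega)^{d/2}$ times the maximum of its integrand. We bound this maximum from below by taking $z=x^*$, and from above by using $f\ge f^*$. This gives
\[
\Psi(x_0)-\inf\Psi\le Z\triangleq\frac12\|x_0-x^*\|^2+\frac{\vartheta d}{2\omega}\log(1+\sqrt\kappa).
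\]
Since $\Psi$ is $1$-smooth, $\|\bar z(x_0)-x^*\|^2\le2Z$, and hence $\|x_0-\bar z(x_0)\|^2\le8Z$.

\emph{Step 2: the sampling error.} The noise is Gaussian, so $\mathsf L(y,\cdot)$ is the iteration in \eqref{ula} for $\pi_y$, with $h=\eta\vartheta$, $m_1=\omega/\vartheta$ and $m_2=(L+\omega)/\vartheta$. Write $\bar z_k=\bar z(y_k)$ and $z_{-1}=x_0$. Let $\mathcal W_k$ be the Wasserstein distance between $\pi_{y_k}$ and the law of $z_k$, conditionally on everything that precedes this call of $\mathsf L$.

The hypothesis on $\theta$ ensures $b\ge C\kappa^2\log\kappa$ with as large a constant as we need. Also $\vartheta d\le2L\mathcal V$. Hence \eqref{ula} applies and gives
\[
\mathcal W_k^2\le\frac\varepsilon T\big(\|z_{k-1}-\bar z_k\|^2+\mathcal V\big).
\]
Put $e_k=\E\|z_k-\bar z_k\|^2$ and $\Delta_k=\E\|\bar z_k-\bar z_{k-1}\|^2$. Then $e_k\le2\mathcal V+2\E\mathcal W_k^2$, and $\E\|z_{k-1}-\bar z_k\|^2\le2e_{k-1}+2\Delta_k$ for $k\ge1$. Summing these bounds, we obtain for every $j\le T$
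\begin{equation}\label{sampling}
\sum_{k=0}^j\big(e_k+T\,\E\mathcal W_k^2\big)\le C(Z+T\mathcal V)+C\varepsilon\sum_{k=1}^j\Delta_k .
\end{equation}

\emph{Step 3: the outer loop.} Let $F_k=A_k\E[f(x_k)-f^*]$, $g_k=\nabla f(u_k)$ and $\epsilon_k=\hat g_k-g_k$. As in \eqref{ag},
\[
F_k\le F_{k-1}+a_k\E[g_k^\top(z_k-x^*)]+\tfrac\varepsilon2\E\|z_k-z_{k-1}\|^2 .
\]
We split $z_k-x^*$ into $\bar z_k-x^*$ and $z_k-\bar z_k$. Since $0\preceq\nabla^2\Psi\preceq K$,
\[
a_k\hat g_k^\top(\bar z_k-x^*)\le\Psi(y_{k-1})-\Psi(y_k)-\tfrac12\|\bar z_k-\bar z_{k-1}\|^2_{K^{-1}}.
\]
The term $\epsilon_k^\top(\bar z_{k-1}-x^*)$ has mean zero, and
\[
-a_k\epsilon_k^\top(\bar z_k-\bar z_{k-1})\le a_k^2\|\epsilon_k\|_K^2+\tfrac14\|\bar z_k-\bar z_{k-1}\|_{K^{-1}}^2 .
\]
For the second part,
\[
a_k\E[g_k^\top(z_k-\bar z_k)]\le\E[a_k\|g_k\|\mathcal W_k]\le\frac{a_k^2\E\|g_k\|^2}{2T}+\frac T2\E\mathcal W_k^2 .
\]
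Comparing $g_k$ with $\nabla f(x_k)$ and using smoothness gives $a_k^2\E\|g_k\|^2\le4\varepsilon F_k+2\varepsilon^2\E\|z_k-z_{k-1}\|^2$. Combining these bounds,
\begin{align*}
F_k\le{}&F_{k-1}+\frac{2\varepsilon}TF_k+\E[\Psi(y_{k-1})-\Psi(y_k)]+\frac{a_k^2\sigma^2\Tr K}b\\
&-\frac{\Delta_k}4+\frac T2\E\mathcal W_k^2+3\varepsilon(\Delta_k+e_k+e_{k-1}).
\end{align*}
Sum this inequality up to the index at which $F_k$ is largest, and use \eqref{sampling}. For small $\varepsilon$, the terms $\Delta_k$ have a negative total coefficient. Therefore
\[
F_T\le C\Big(Z+T\mathcal V+\frac{T^3\sigma^2\Tr K}{L^2b}\Big),
\]
with $C$ independent of $C_2$. Choose $C_2$ so that $C/A_T\le\mu/2$. Substituting the parameters, and using $d/L\le2\Tr(M+\omega I)^{-1}$, gives
\[
\E[f(x_T)-f^*]\le\frac12(f(x_0)-f^*)+\frac{C\sigma^2\log^2\kappa}b\Tr(M+\omega I)^{-1}.
\]
Since $1/b\le C\theta\sqrt\kappa$, this is \eqref{epoch} with the stated $R$.
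\end{proof}

\section{Conclusion}
We characterized the best robustness that any first-order algorithm can achieve at a given rate on smooth strongly convex functions with a given spectrum, up to a factor $\log^2\kappa$. In this sense AG is optimal at the accelerated rate, and nested acceleration is optimal along the whole curve. We also showed that Gaussian noise allows polynomially better robustness than other white noise with the same covariance.

Our lower bound needs a dimension that is large in terms of $\kappa$ and $1/\theta$, and its noise is independent but not identically distributed. Theorem~\ref{thm:gauss} shows that it cannot be extended to Gaussian noise. We do not know the optimal trade-off for Gaussian noise, or for general identically distributed noise.

\begin{thebibliography}{99}\small
\bibitem{afgo} N.~S. Aybat, A.~Fallah, M.~G\"urb\"uzbalaban and A.~Ozdaglar. Robust accelerated gradient methods for smooth strongly convex functions. \emph{SIAM J. Optim.}, 2020. arXiv:1805.10579.
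\bibitem{masg} N.~S. Aybat, A.~Fallah, M.~G\"urb\"uzbalaban and A.~Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. \emph{NeurIPS}, 2019.
\bibitem{bm} F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}, 2011.
\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 1976.
\bibitem{be} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}, 2015.
\bibitem{entropy} P.~Chaudhari et al. Entropy-SGD: biasing gradient descent into wide valleys. \emph{ICLR}, 2017.
\bibitem{dk} A.~S. Dalalyan and A.~Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. \emph{Stochastic Process. Appl.}, 2019.
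\bibitem{dfb} A.~Dieuleveut, N.~Flammarion and F.~Bach. Harder, better, faster, stronger convergence rates for least-squares regression. \emph{J. Mach. Learn. Res.}, 2017.
\bibitem{gl} S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: shrinking procedures and optimal algorithms. \emph{SIAM J. Optim.}, 2013.
\bibitem{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
\bibitem{jp} L.~Jiang and A.~Pananjady. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
\bibitem{lan} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 2016. arXiv:1406.0919.
\bibitem{lo} G.~Lan and Y.~Ouyang. Accelerated gradient sliding for structured convex optimization. \emph{Comput. Optim. Appl.}, 2022.
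\bibitem{mrj1} H.~Mohammadi, M.~Razaviyayn and M.~R. Jovanovi\'c. Robustness of accelerated first-order algorithms for strongly convex optimization problems. arXiv:1905.11011, 2019.
\bibitem{mrj2} H.~Mohammadi, M.~Razaviyayn and M.~R. Jovanovi\'c. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{pan} R.~Pan, Y.~Liu, X.~Wang and T.~Zhang. Accelerated convergence of stochastic heavy ball method under anisotropic gradient noise. \emph{ICLR}, 2024. arXiv:2312.14567.
\bibitem{pj} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 1992.
\bibitem{vsl} B.~Van Scoy and L.~Lessard. The speed--robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059, 2021.
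\bibitem{ws} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\end{thebibliography}
\end{document}
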